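# A Root-Exponential Law for Off-Policy Temporal Difference Learning with a Fixed Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning can diverge off-policy. A preconditioner can restore convergence without moving the fixed point, and accelerated gradient TD (ATD) suggests that a cheap one might be enough. We determine the cost of this repair for TD(0) with $d$ linear features and independent transitions, on bounded problems with condition number at most two. The preconditioner is fixed during learning, and may be tuned with knowledge of everything except the rewards. We show that (1) for every low-degree rational family of preconditioners with $p\ge d$ parameters, TD with nonincreasing step-sizes needs $\exp(\Omega(d/\sqrt p))/d$ samples in the worst case, (2) a permuted diagonal plus low-rank family attains this bound, up to a factor $\log^3 d$ in the exponent, once $p\gtrsim d\log d$, and (3) the identity plus rank-$k$ form used by ATD needs $\exp(\Omega(d/k))/d$ samples. Even with arbitrary predetermined step-sizes, momentum and averaging, the number of samples times the condition number of the preconditioner is $\exp(\Omega((d^2/p)^{1/4}))/d$. A gradient TD method solves the same problems with polynomially many samples and linear computation per step.

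## Introduction

A reinforcement learning agent must often evaluate one policy from data generated by another. With linear function approximation, this *off-policy* problem amounts to solving a system $Aw=b$ in $d$ unknowns from sampled transitions. TD learning (Sutton 1988) uses $O(d)$ computation per step, but can diverge because $A$ may have eigenvalues with negative real part (Baird 1995). Least squares TD, or LSTD (Boyan 1999), avoids divergence at quadratic cost. Gradient TD methods (Sutton, Szepesvári, and Maei 2008) converge at linear cost by bringing in $A^\top$, which squares the condition number.

Preconditioning offers another route. Multiplying the TD update by an invertible matrix $B$ keeps the fixed point and replaces $A$ by $BA$ (Yao and Liu 2008). Wu, Greenwald, and Parr (2025) showed that fitted Q-iteration and target networks can also be viewed this way. The ideal choice $B=A^{-1}$ has quadratic cost (Devraj and Meyn 2017), so diagonal (Givchi and Palhang 2014), low-rank (Pan, White, and White 2017) and sketched (Pan, Azer, and White 2017) substitutes have been proposed.

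Pan, White, and White proved that their expected ATD update converges off-policy if $A$ is diagonalizable with real spectrum and the low-rank term contains every negative eigenvalue. They left the utility of other preconditioners open. Classical results seem encouraging: a generic matrix can be stabilized by a diagonal multiplier (Fisher and Fuller 1958), or by a rank-one correction (Wonham 1967). None of these results says how many samples are then needed.

In this paper we answer that question for all the usual families at once, including every fixed matrix that can be applied by a short linear program of additions and scalings. On bounded, well-conditioned problems with independent samples, we show that

1. $p$ parameters force $\exp(\Omega(d/\sqrt p))/d$ samples when the step-sizes are nonincreasing;
2. this exponent is tight up to logarithmic factors for $p\gtrsim d\log d$;
3. the form used by ATD pays the square of this exponent; and
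4. predetermined momentum, averaging and step-size schedules cannot give polynomial sample complexity with a polynomially conditioned preconditioner, unless $p$ is nearly quadratic.

## Background and Problem Formulation

An *environment* consists of the dynamics of a finite Markov decision process, a discount $\gamma\in[0,1)$, a behavior policy $\mu$ with stationary distribution $d_\mu$, a target policy $\pi$, and features $x(s)\in\mathbb R^d$. The reward is specified separately.

On each step the learner receives an independent transition, with state drawn from $d_\mu$ and action from $\mu$. Write $x_t,x_t'$ for the features of the state and its successor, $R_t$ for the reward and $\rho_t$ for the importance sampling ratio. Let
$$A_t=\rho_tx_t(x_t-\gamma x_t')^\top,\qquad b_t=\rho_tR_tx_t,$$
with means $A$ and $b$. The TD fixed point is $w^\star=A^{-1}b$.

*Preconditioned TD* starts at $w_0=0$ and updates
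$$w_t=w_{t-1}+\alpha_tB(b_t-A_tw_{t-1}),\qquad \alpha_1\ge\alpha_2\ge\dots\ge0.\tag{1}$$
The convergence theorems for ATD concern the expectation of this update, with $B=\eta I+\alpha\hat A^\dagger$ and $\hat A$ of rank $k$.

More generally, a *semi-gradient method* starts at $w_0=0$ and sets
$$w_t=\sum_{s\le t}c_{ts}\,B(b_s-A_sw_{s-1})\tag{2}$$
for arbitrary real coefficients $c_{ts}$. This covers step-sizes of either sign, mini-batches, momentum, extrapolation with fresh samples and iterate averaging.

A method *solves* an environment in $T$ steps if $\mathbb E\|w_T-w^\star\|^2\le1/4$ for every reward satisfying Assumption 2 below. The preconditioner and coefficients may depend on the environment in any way, but not on the sampled transitions or the reward. ATD's preconditioner also ignores the reward; otherwise a rank-one matrix could simply store $w^\star$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\kappa(B)=\|B\|\|B^{-1}\|$. A matrix is *positive stable* if all its eigenvalues have positive real part. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $d$ is larger than an absolute constant.

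## Algorithm derivation

We first motivate the preconditioner that turns out to be nearly optimal. The estimates in this section are heuristic; Theorem 2 gives the precise statement.

Adding a rank-$k$ term to $B$ changes $BA$ just as state feedback with $k$ inputs would. Moving $n$ eigenvalues of similar magnitude with $k$ inputs costs roughly $\exp(n/k)$, as is familiar from control energy bounds (Pasqualetti, Zampieri, and Bullo 2014). If the rest of $B$ is a multiple of the identity, all $d$ eigenvalues have similar magnitude, and the cost is $\exp(d/k)$.

Instead, we can make the problem ill-conditioned on purpose. Split the coordinates into $J$ groups with geometrically decreasing step-sizes, as Fisher and Fuller do for single coordinates. This slows learning by roughly $\exp(J)$, but separates the spectrum into $J$ bands of $d/J$ eigenvalues. The same $k$ inputs can serve every band, because the bands respond at different frequencies. The total cost is roughly $\exp(J+d/(Jk))$, which is smallest at $J=\sqrt{d/k}$.

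This leads to the *graded preconditioner*
$$B=D\Pi+UV^\top,\tag{3}$$
where $D$ is positive diagonal, $\Pi$ is a permutation and $U,V\in\mathbb R^{d\times k}$. It requires $O(dk)$ storage and computation per step.

## Sample complexity of preconditioned TD

**Assumption 1.** The environment has $\|x(s)\|\le6\sqrt d$ and $\rho_t\le16$. Its matrix $A$ lies in the set $\mathcal A$ of matrices with all singular values in $[1/2,1]$.

**Assumption 2.** The reward satisfies $|R_t|\le13\sqrt d$ and $\|w^\star\|\le1$.

**Assumption 3.** The family $\mathcal B$ of preconditioners has *size* $p\ge d$. That is, it is covered by the images of at most $d^{4p}$ rational maps $\mathbb R^p\to\mathbb R^{d\times d}$, each with numerators and a common denominator of degree at most $d^4$.

The ATD family $\{\eta I+UV^\top\}$ has size $2dk+1$, and family (3) has size $2dk+d$. For $d\le p\le d^2$, the matrices with $p$ nonzero entries have size $p$, as do their inverses. So do all matrices that can be applied with $p/2$ instructions $y\leftarrow a y'+a'y''$, where $a,a'$ are real constants: there are at most $(d+p/2)^{p+d}\le d^{4p}$ wirings, and the entries have degree at most $p$ in the constants.

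**Theorem 1.** *There is a distribution over environments with the following property. For any $\mathcal B$ satisfying Assumption 3 and each statement below, with probability at least $1-3e^{-d/2}$ the environment satisfies Assumption 1 and the statement holds.*

*(a) If update (1) with some $B\in\mathcal B$ solves the environment in $T$ steps, then*
$$T\ge d^{-1}\exp(c\,d/\sqrt p).$$

*(b) If $\mathcal B$ is the ATD family of rank $k\ge1$, the bound in (a) improves to*
$$T\ge d^{-1}\exp(c\,d/k).$$

*(c) If any method (2) with some $B\in\mathcal B$ solves the environment in $T$ steps, then*
$$T\,\kappa(B)\ge d^{-1}\exp\big(c\,(d^2/p)^{1/4}\big).$$

The proof has three parts. A method that tolerates sampling noise must tolerate small changes to $B$. For any one $B$, the eigenvalues of $BA$ almost always surround the origin too evenly for this to be possible. Finally, a small family has too few distinguishable members to find an exception.

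**The environments.** We use a high-dimensional version of the two-state example of Tsitsiklis and Van Roy (1996). Given $A\in\mathcal A$, set
$$\gamma=0.9,\qquad F^\top=\gamma^{-1}\big(2I-\tfrac{17}{16}A\big),\qquad G=(16I-FF^\top)^{1/2}.$$
Since $\|F\|^2\le12$, we have $G\succeq2I$. There are lower states $\xi\in\{\pm1\}^d$, with features $\xi$, and upper states $(\xi,\xi')\in\{\pm1\}^{2d}$, with features $F\xi+G\xi'$.

The action *go* moves a lower state $\xi$ to $(\xi,\xi')$, with $\xi'$ uniform. From an upper state it leads to a uniform lower state, as does the action *reset* from any state. The target policy always chooses *go*, and the behavior policy does so with probability $1/16$.

The stationary distribution is uniform on each level, with masses $16/17$ and $1/17$. Hence $\mathbb E[x_tx_t^\top]=\frac{32}{17}I$, and the TD matrix is $\frac{16}{17}(2I-\gamma F^\top)=A$. Assumption 1 holds. For $\|w^\star\|\le1$, the reward $R_t=(x_t-\gamma x_t')^\top w^\star$ satisfies Assumption 2 and gives $b_t=A_tw^\star$. Its value function is exactly $x^\top w^\star$.

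We draw $A$ with density proportional to
$$|\det A|^{99d}\exp\big(-\tfrac{800}{9}d\,\|A\|_F^2\big).$$
Its singular values are distributed as those of a $100d\times d$ standard Gaussian matrix scaled by $3/(40\sqrt d)$. They lie in $[0.6,0.9]$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek 2001). If $A\notin\mathcal A$, choose any environment.

**Lemma 1.** *Let $A\in\mathcal A$, and suppose a method (2) solves its environment in $T$ steps. Then $B$ is invertible, and there is a polynomial $\varphi$ of degree at most $T$, with $\varphi(0)=1$, such that $|\varphi(\lambda)|\le0.6$ for every eigenvalue $\lambda$ of $B'A$ and every complex $B'$ with*
$$\|B'-B\|\le\frac{\|B\|}{\kappa(B)\sqrt{dT}}.$$
*For update (1), all these matrices $B'A$ are positive stable, and $\kappa(B)\le2000\,dT^{7/2}$.*

*Proof.* With the rewards above, $w^\star-w_T=\Phi(A_1,\dots,A_T)w^\star$, where $\Phi$ is affine in each argument. Success gives $\mathbb E\|\Phi v\|^2\le1/4$ for real unit vectors $v$, and hence for complex ones.

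For a complex matrix $\Delta_t$, define the weight
$$\omega_t=1-\tfrac{17}{16\gamma}\,\xi^\top\Delta_tG^{-1}\xi'$$
if transition $t$ goes from $\xi$ to $(\xi,\xi')$, and $\omega_t=1$ otherwise. Such transitions have total probability $1/17$, so
$$\mathbb E\omega_t=1,\qquad \mathbb E[\omega_tA_t]=A+\Delta_t,\qquad \mathbb E|\omega_t|^2\le1+\|\Delta_t\|_F^2/48.$$
Apply Cauchy–Schwarz to $\mathbb E[\omega_1\cdots\omega_T\Phi v]$. By independence,
$$\|\Phi(A+\Delta_1,\dots,A+\Delta_T)\|\le0.6\quad\text{whenever}\quad\textstyle\sum_t\|\Delta_t\|_F^2\le16.\tag{4}$$

With all arguments equal to $A'$, we have $\Phi=\varphi(BA')$ for a polynomial $\varphi$ of degree at most $T$ with $\varphi(0)=1$. In particular $B$ is invertible. Taking $\Delta_t=B^{-1}(B'-B)A$ proves the first claim. For update (1), $\varphi(\lambda)=\prod_t(1-\alpha_t\lambda)$ has modulus at least one when $\operatorname{Re}\lambda\le0$, which gives stability.

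**Bounding the condition number.** Rescale so that $\|B\|=1$, and let $\beta=1/(4\sqrt T)$. Take $A'=A+\Delta$ with $\|\Delta\|_F\le\beta$, and an eigenvalue $\lambda$ of $BA'$. Put $\varphi_\tau(\lambda)=\prod_{t>\tau}(1-\alpha_t\lambda)$. Since $|\varphi_\tau(\lambda)|\ge1-|\lambda|\sum_{t>\tau}\alpha_t$,
$$|\varphi_\tau(\lambda)|\le0.6\quad\Longrightarrow\quad\tau<T\ \text{ and }\ \alpha_{\tau+1}|\lambda|\ge0.4/T.\tag{5}$$
The premise holds for $\tau=0$ by (4). It also holds for $\tau=1$: take $\Delta_1=-Avv^*$ for a unit eigenvector $v$, and $\Delta_t=\Delta$ afterwards.

Now let $\tau$ be the number of step-sizes exceeding $50T^2$, and suppose $\tau\ge2$. In (4), use $\Delta\pm\beta E_t$ for $t\le\tau$, with $\|E_t\|_F=1$, and $\Delta$ afterwards. Multiplying by the product of the signs and averaging gives
$$\|\varphi_\tau(BA')\,BE_\tau\cdots BE_1\|\prod_{t\le\tau}(\alpha_t\beta)\le0.6.$$
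A unit left eigenvector $y$ has $\|y^*B\|=|\lambda|\|y^*A'^{-1}\|\ge0.8|\lambda|$. We can choose rank-one $E_t$ so that $\|y^*BE_\tau\cdots BE_1\|=\|y^*B\|$. Every factor $\alpha_t\beta$ is at least one, so
$$0.6\ge|\varphi_\tau(\lambda)|\cdot0.8\,(\alpha_1|\lambda|)(\alpha_2\beta^2)\ge|\varphi_\tau(\lambda)|.$$

Thus (5) applies whatever the value of $\tau$, and $|\lambda|\ge1/(125T^3)$. Consequently $|\operatorname{tr}(A'^{-1}B^{-1})|\le125dT^3$. For unit vectors $u,v$, the choice $A'^{-1}=A^{-1}+\frac\beta2uv^\top$ has $\|A'-A\|_F\le\beta$. Comparing it with $A'=A$ gives $\frac\beta2\|B^{-1}\|\le250dT^3$. ∎

Next we describe the spectrum of $M=BA$. Fix $L\ge2\log d$ and put $\delta=e^{-L}$. Write the eigenvalues as $\lambda_j=e^{z_j}$, with $z_j=u_j+i\theta_j$ on the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$.

Let $\nu$ be the sum of the uniform probability measures on the circles $|z-z_j|=\delta$. Let $N_h$ count the pairs $i<j$ with $|u_i-u_j|\le h$. A bar denotes an average over $\theta$.

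**Lemma 2.** *Fix an invertible $B$, a width $h\in(0,1]$, and $X\ge C_0dL$, where $C_0$ is a large constant. Outside an event of probability $e^{-X/2}$, if $A\in\mathcal A$ and $\kappa(M)\le e^L$, then both of the following hold.*

*Condition **I**: every compactly supported Lipschitz $f$ on the cylinder satisfies*
$$\Big|\int(f-\bar f)\,d\nu\Big|^2\le X\int|\nabla f|^2\,du\,d\theta.$$

*Condition **II**: $N_h\le Chd^2+6X/h$.*

The proof adapts the isotropic averaging of Thoma (2024) to the real Schur coordinates of Edelman (1997). The passage from energy to test functions is standard for Coulomb gases (Chafaï, Hardy, and Maïda 2018).

*Proof.* The eigenvalues are almost surely simple and nonzero. Group them into blocks: conjugate pairs, consecutive pairs of positive eigenvalues, and consecutive pairs of negative eigenvalues. At most one eigenvalue of each sign remains as a singleton. Define
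$$\mathcal G(u+i\theta)=-\log|1-e^{-|u|+i\theta}|=\sum_{m\ge1}\frac{e^{-m|u|}\cos m\theta}{m},$$
so that $\log|\lambda_i-\lambda_j|=\max(u_i,u_j)-\mathcal G(z_i-z_j)$. Let $\mathcal E$ be the sum of $\mathcal G(z_i-z_j)$ over unordered pairs in different blocks. We claim that, for $h\in[0,1]$,
$$\Pr\big(A\in\mathcal A,\ \kappa(M)\le e^L,\ \mathcal E+\tfrac h4N_h\ge X+300h^2d^2\big)\le e^{-X+CdL}.\tag{6}$$

**A change of variables.** Fix the number of singletons. Write $M=QZQ^\top$, with $Q$ orthogonal and $Z$ block upper triangular with the corresponding block sizes. Up to a constant, the Jacobian is
$$\mathcal J(Z)=\prod|\lambda_i-\lambda_j|,$$
taken over pairs of eigenvalues in different diagonal blocks. Indeed, the part of the differential below the block diagonal is triangular, with diagonal maps $\Omega\mapsto\Omega Z_{jj}-Z_{ii}\Omega$.

Let $W(Q,Z)$ be this Jacobian, including its constant, times the density of $M$. By the area formula, $\int W$ is the expected number of invariant flags of $M$ with these block sizes. It is therefore at most $d!$.

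Let $\mathcal S$ be the set of $(Q,Z)$ for which the event in (6) holds and the diagonal blocks carry our grouping. Then $\int_{\mathcal S}W$ is at least the probability of that event with this number of singletons.

**A random move.** Let $Y$ be block diagonal with independent blocks $e^{s_i}O_i$. Here $s_i=\pm h$ with equal probability, and $O_i$ is a uniform rotation, or $1$ for a singleton. Let $j(Y)$ be the Jacobian of $Z\mapsto ZY$. We bound $\mathbb E_Y[W(Q,ZY)j(Y)]$ from below on $\mathcal S$.

Each $2\times2$ block $Z_{ii}$ has positive determinant. The ratio $\operatorname{tr}(Z_{ii}O_i)/(2\sqrt{\det Z_{ii}})$ is distributed as $a\cos\phi$, with $\phi$ uniform. The amplitude $a$ is the ratio of the arithmetic and geometric means of the singular values of $Z_{ii}$, so $1\le a\le\kappa(M)$.

The new block therefore has nonreal eigenvalues of argument $\pm\theta$ with density at least $e^{-L}\sin\theta/\pi$ on $(0,\pi)$. Restrict the expectation to these outcomes, and apply Jensen's inequality with the arguments uniform. The logarithm changes by the following terms.

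- The factors $e^{-L}\sin\theta$ cost at most $dL$.
- The terms $\log j(Y)$ and $\log|\det Y|$ are linear in the $s_i$ and have mean zero.
- The mean of $\|A\|_F^2$ is multiplied by $\cosh2h$. Since $\|A\|_F^2\le d$, the density of $M$ costs at most $300h^2d^2$.
- Averaging over the arguments replaces each $\log|\lambda_i-\lambda_j|$, summed over conjugates, by the larger of the two new log-moduli. For two singletons this is a lower bound, because their signs are opposite.
- Rotation replaces the log-moduli of a real pair by their mean. The pairs are consecutive, so the total displacement is at most $2L$. This costs at most $2dL$.
- For eigenvalues in different blocks, independent shifts by $\pm h$ cannot decrease the mean of $\max(u_i,u_j)$. They increase it by at least $h/4$ when $|u_i-u_j|\le h$.

At most $d$ pairs share a block. On $\mathcal S$ we thus obtain
$$\mathbb E_Y[W(Q,ZY)j(Y)]\ge W(Q,Z)\exp\big(\mathcal E+\tfrac h4N_h-300h^2d^2-CdL\big).$$
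The left side integrates to at most $d!$, and the exponent is at least $X-CdL$. Summing over the possible numbers of singletons proves (6).

Apply (6) with the given $h$ and with $h=0$. For large $C_0$, the two events have total probability at most $e^{-X/2}$. Assume that neither occurs.

**Proof for condition I.** Let $\mathcal I=\iint\mathcal G(z-z')\,d\nu\,d\nu$. The function $-\log|e^z-e^{z'}|$ is superharmonic in each variable, so circles $i\ne j$ contribute at most $\mathcal G(z_i-z_j)+\delta$. Any pair of circles, equal or not, contributes at most $L+C$. Using the latter bound within blocks gives
$$\mathcal I\le2\mathcal E+d^2\delta+2d(L+C)\le2\mathcal E+X\le3X.$$

The potential $\mathcal P=\mathcal G*\nu$ has zero angular mean, decays exponentially, and satisfies $-\nabla^2\mathcal P=2\pi(\nu-\bar\nu)$. Integration by parts gives
$$\int|\nabla\mathcal P|^2=2\pi\mathcal I,\qquad\int(f-\bar f)\,d\nu=\frac1{2\pi}\int\nabla f\cdot\nabla\mathcal P.$$
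Condition I follows by Cauchy–Schwarz.

**Proof for condition II.** Since $\mathcal I\ge0$, we have $\mathcal E\ge-X/2$. Hence $\frac h4N_h\le\frac32X+300h^2d^2$. ∎

**Lemma 3.** *There are constants $c_2,c_3>0$ such that, in the setting of Lemma 2 with $h=c_3/L$, Conditions I and II imply the following.*

*(i) If at least $d/2$ of the $u_j$ lie in an interval of length $\ell\ge1$, and $X\le c_2d^2/\ell$, then $M$ is not positive stable.*

*(ii) If $X\le c_2d^2/L^3$, no polynomial $\varphi$ of degree at most $e^L$ with $\varphi(0)=1$ satisfies $|\varphi(e^z)|\le0.6$ on all the discs $|z-z_j|\le\delta$.*

*Proof.* **Part (i).** Let $\chi(u)\ge0$ equal one within distance one of the interval, and fall linearly to zero over a further unit distance. Take $f=\chi(u)(2\cos\theta-\cos2\theta)$. Then $\bar f=0$ and $\int|\nabla f|^2\le C\ell$.

If $M$ is positive stable, then on the support of $\nu$,
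$$2\cos\theta-\cos2\theta=1+2\cos\theta(1-\cos\theta)\ge1/2.$$
So $\int f\,d\nu\ge d/4$, which contradicts Condition I for small $c_2$.

**Part (ii).** Suppose $\varphi$ exists, and put $v(z)=\log_+(|\varphi(e^z)|/0.6)$. This function is nonnegative, subharmonic, locally Lipschitz, and zero on the support of $\nu$. Its mean $\bar v(u)$ is continuous and nondecreasing. Since $\varphi(0)=1$, we have $\bar v>1/2$.

For an eigenvalue $\lambda$ of largest modulus, $|\varphi|\le0.6$ on the disc of radius $\delta|\lambda|/2$ about $\lambda$. The growth bound for a polynomial outside a disc gives $v\le e^L\log(8/\delta)\le e^{2L}$ for $u\le\max_ju_j+1$. We can therefore split $[\min_ju_j-1,\max_ju_j+1]$ into at most $4L$ intervals $[a_i,a_{i+1}]$, on each of which $\bar v$ varies by at most a factor of two.

The points within $3h$ of an endpoint are covered by $30L$ windows of length $h$. By Cauchy–Schwarz, they include at most $\sqrt{30L(2N_h+d)}$ of the $u_j$. If $c_2\le c_3^2$, Condition II gives $N_h\le Cc_3d^2/L$. Also $L^4\le d$, because $C_0dL\le X\le c_2d^2/L^3$. So for small $c_3$, at least $d/2$ of the $u_j$ are farther than $3h$ from every endpoint.

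For each interval longer than $6h$, let $\chi_i$ be the trapezoid that vanishes outside $[a_i,a_{i+1}-h]$ and equals one on $[a_i+h,a_{i+1}-2h]$. Set
$$f=\sum_i\chi_i(u)\,v/\bar v(a_i).$$
Then $\int f\,d\nu=0$. Since $\delta\le h$, also $\int\bar f\,d\nu\ge d/2$.

Subharmonicity gives $\int\nabla v\cdot\nabla(\chi_i^2v)\le0$, and hence
$$\int|\nabla(\chi_iv)|^2\le\int(\chi_i')^2v^2.$$
The Poisson kernel bound gives $v(u+i\theta)\le(3/h)\bar v(u+h)$. Thus $\overline{v^2}\le12\,\bar v(a_i)^2/h$ on the support of $\chi_i$, and $\int|\nabla f|^2\le CL/h^2$. Condition I now gives $d^2/4\le CXL^3/c_3^2$, which is false for small $c_2$. ∎

*Proof of Theorem 1.* For a small constant $c_1$, choose the parameters as follows, with $p=2dk+1$ in case (b).

| Case | $L$ | $X$ |
|---|---|---|
| (a) | $c_1d/\sqrt p$ | $c_2d^2/L$ |
| (b) | $c_1d^2/p$ | $c_2d^2/3$ |
| (c) | $c_1(d^2/p)^{1/4}$ | $c_2d^2/L^3$ |

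We prove each bound with right side $e^{L/4}/d$. This is trivial when $L<2\log d$, so assume otherwise. In every case, $X/(pL)$ is a constant that grows without bound as $c_1$ decreases.

**Counting preconditioners.** Scale the nonzero members of $\mathcal B$ to unit norm, and divide $[-1,1]^{d\times d}$ into cells of side $\delta/d$. For each rational map, the cell is determined by the signs of $O(d^3/\delta)$ polynomials of degree at most $d^4+1$ in the $p$ parameters and one scale factor.

Any $m$ polynomials of degree at most $D$ in $n\le m$ variables have at most $(8eDm/n)^n$ sign patterns (Warren 1968; Goldberg and Jerrum 1995). The scaled family therefore meets at most $e^{CpL}$ cells. Pick a scaled member $\hat B$ from each.

By a union bound, with probability at least $1-3e^{-d/2}$ we have $A\in\mathcal A$, and the conclusion of Lemma 2 holds for every invertible representative. Assume this from now on.

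**Cases (a) and (b).** We show that no $B\in\mathcal B$ has the property
$$B'A\text{ is positive stable for every real }B'\text{ with }\|B'-B\|\le4\delta\|B\|.\tag{7}$$
Suppose some $B$ does, and scale it to unit norm. Its least singular value exceeds $4\delta$, and its representative $\hat B$ is within distance $\delta$. So $M=\hat BA$ is positive stable and $\kappa(M)\le e^L$. In case (a), this contradicts Lemma 3(i) with $\ell=L$.

In case (b), $\hat B$ is $\eta I$ plus a matrix of rank at most $k<d$, so $\delta\le|\eta|\le1$. At most $k$ of its singular values exceed $|\eta|$, and at most $k$ are smaller. Weyl's majorant inequality, applied to $M$ and $M^{-1}$, gives
$$\sum_j\log_+\frac{|\lambda_j|}{|\eta|}\le kL,\qquad\sum_j\log_+\frac{|\eta|}{2|\lambda_j|}\le kL.$$
Hence all but $2kL\le d/2$ eigenvalues have modulus in $[|\eta|/(2e),e|\eta|]$. This contradicts Lemma 3(i) with $\ell=3$.

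If update (1) succeeded with $T<e^{L/4}/d$, Lemma 1 would give $\kappa(B)\sqrt{dT}\le e^L/4$, and therefore (7). This proves (a) and (b).

**Case (c).** If $T\kappa(B)<e^{L/4}/d$, then Lemma 1 applies to every complex $B'$ within relative distance $4\delta$ of $B$. As before, $\kappa(\hat BA)\le e^L$. After scaling, the allowed matrices include $e^\zeta\hat B$ for all $|\zeta|\le\delta$. The polynomial from Lemma 1 then contradicts Lemma 3(ii). ∎

The graded preconditioner shows that part (a) has the right exponent.

**Theorem 2.** *Let $50\log d\le k\le d$. For every environment satisfying Assumption 1, there are a preconditioner of the form (3) and a constant step-size with which update (1) solves the environment in*
$$T\le\exp\big(C\sqrt{d/k}\,\log^3d\big)$$
*steps.*

The proof is in the appendix. It constructs $B$ from $A$, and does not give a procedure for learning $B$.

Let $T^\star(p)$ be the worst-case sample complexity of update (1) under Assumptions 1 and 2, for the best family of size $p$. Taking $k=\lfloor p/(3d)\rfloor$, the two theorems give, for $Cd\log d\le p\le d^2$,
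$$c\,\frac d{\sqrt p}-\log d\ \le\ \log T^\star(p)\ \le\ C\,\frac d{\sqrt p}\log^3d.$$
Polynomial sample complexity therefore needs $p=\Omega(d^2/\log^2d)$. The form of the preconditioner also matters. At rank $k=\sqrt d$, the ATD form needs $\exp(\Omega(\sqrt d))$ samples, whereas $\exp(O(d^{1/4}\log^3d))$ suffice for the graded form.

**On preconditioners that change during learning.** Suppose the gain is $B_t/t$, where $B_t\to B$ and $BA-I/2$ is positive stable. Under the usual conditions for the central limit theorem (Fabian 1968), the asymptotic covariance solves
$$(BA-I/2)\Sigma+\Sigma(BA-I/2)^\top=B\Gamma B^\top,\tag{8}$$
where $\Gamma$ is the covariance of $b_t-A_tw^\star$. Add independent $\pm1$ noise to our rewards, so that $\Gamma=\frac{512}{17}I$. The covariance of LSTD, $\Sigma^\star=A^{-1}\Gamma A^{-\top}$, then has trace at most $121d$.

**Corollary 1.** *On the event of Theorem 1(a), for every $B\in\mathcal B$ with $BA-I/2$ positive stable, the solution of (8) has $\operatorname{tr}\Sigma\ge d^{-1}\exp(cd/\sqrt p)$.*

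*Proof.* The difference $\Sigma-\Sigma^\star$ solves (8) with right side $(B-A^{-1})\Gamma(B-A^{-1})^\top$. So $\Sigma\succeq\Sigma^\star\succeq I$, and we may assume $L\ge2\log d$. Put $\sigma=\operatorname{tr}\Sigma$. The identity $BA\Sigma+\Sigma(BA)^\top=\Sigma+B\Gamma B^\top$ gives $\|B\|\le\sigma$. It also shows that $B'A$ is positive stable whenever $\|B'-B\|\le1/(4\sigma)$. Since (7) fails, $\sigma^2>e^L/16$. ∎

The lower bounds cannot extend to all changing preconditioners. Take $B_t=\tilde A_t^\top$, the rank-one matrix from a second, independent transition. This is a two-sample gradient TD method (see Yao 2023), with $O(d)$ cost per step. Since $A^\top A\succeq I/4$, its mean squared error $e_t$ obeys
$$e_t\le(1-\alpha/2+C\alpha^2d^4)\,e_{t-1}+C\alpha^2d^4.$$
It solves every environment satisfying Assumption 1 in $O(d^4)$ steps.

**On earlier lower bounds.** The exponential bounds of Wang, Foster, and Kakade (2021) concern off-policy problems that are hard for every estimator. Our problems are statistically easy.

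A closer phenomenon is the difficulty of solving linear systems without the transpose. Such solvers can need $d$ iterations on a well-conditioned matrix (Nachtigal, Reddy, and Trefethen 1992). Dereziński, Epperly, and Meyer (2026) proved an $\Omega(d)$ bound for all one-sided matrix-vector algorithms. They allow adaptive queries, but use exact products and no preconditioner tailored to $A$, so $d$ products always suffice.

Potential theory is a classical tool for polynomial iterations (Driscoll, Toh, and Trefethen 1998), and rotationally symmetric limiting spectra are known from the single ring theorem (Guionnet, Krishnapur, and Zeitouni 2011). Lemma 2 supplies the failure probability, uniform in $B$, needed to rule out an entire family.

## Conclusion and future work

For well-conditioned off-policy problems with independent samples, the best fixed $p$-parameter preconditioner for update (1) has sample complexity exponential in $d/\sqrt p$, up to logarithmic factors in the exponent. The matching construction deliberately separates time scales before applying a low-rank correction.

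Several questions remain. For the general methods (2), our lower and upper bounds have exponents $(d^2/p)^{1/4}$ and $(d^2/p)^{1/2}$, and the lower bound charges for $\kappa(B)$. We have not treated eligibility traces, Markovian sampling, or the finite-time behavior of slowly changing preconditioners, such as the one in the incremental implementation of ATD. Our lower bounds also say nothing against low-rank preconditioning on-policy or with emphatic weighting, where $A$ is already stable.

## Appendix: Convergence proof

Throughout this appendix,
$$g=2d^{4\lceil\log_2d\rceil},\qquad\varepsilon=g^{-2},$$
so that $\log(1/\varepsilon)=O(\log^2d)$.

We first bound the conditioning of a block Krylov matrix. Peng and Vempala (2021) proved bounds of this kind for symmetric matrices with separated eigenvalues. Here the matrix need not be normal.

**Lemma 4.** *Let $N$ be a real $n\times n$ matrix with $n\le d$, $\|N\|\le1/2$ and*
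$$\int_{|\zeta|\le3}|\det(\zeta I-N)|^{-1/2}\,d\mathrm{Area}(\zeta)\le\varepsilon^{-3n}.\tag{9}$$
*Let $h,m$ be positive integers with $mh\ge n$. There is a real $U$, with at most $50h\log d$ columns and $\|U\|\le d^2$, such that $[U,NU,\dots,N^{m-1}U]$ has a right inverse of norm at most $\varepsilon^{-Cm\log d}$.*

*Proof.* Put $\vartheta=\varepsilon^m$.

**Polynomials in $N$.** Let $q$ have degree less than $s\le d$ and a unit coefficient vector. We claim that at most $14hs$ singular values of $q(N)$ are below $\vartheta$.

Factor $q(N)$ into terms $(N-\zeta_iI)/4$ for roots with $|\zeta_i|\le2$, and $(I-N/\zeta_i)/4$ for the other roots. The remaining scalar has modulus at least one, because $\max_{|\zeta|=1}|q|\ge1$.

By (9), each root of the first kind is within $\vartheta/d$ of a point $\zeta_i'$ with
$$|\det(\zeta_i'I-N)|\ge(\vartheta/d)^4\varepsilon^{6n}.$$
Moving these roots changes the product by at most $\vartheta$. Every factor is now a contraction whose determinant has modulus at least $\vartheta^4\varepsilon^{7n}\ge\vartheta^{11h}$. The new product thus has at most $14hs$ singular values below $2\vartheta$, which proves the claim.

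**Adding columns.** We select independent Krylov columns in rounds. Let $Y$ be an orthonormal basis for the orthogonal complement of those already selected, and let $r$ be its dimension. If $r\ge16h$, set $s=\lfloor r/(16h)\rfloor\le m$. Draw standard Gaussian vectors $y_1,\dots,y_h$, and let $K$ have the $sh$ columns $N^iy_l$, for $0\le i<s$.

For a unit vector $a$, we have $Ka=\sum_lq_l(N)y_l$, where some $q_l$ has coefficient norm at least $h^{-1/2}$. By the claim, $Y^\top q_l(N)$ has at least $2sh$ singular values of size at least $\vartheta/\sqrt h$. Therefore
$$\Pr(\|Y^\top Ka\|\le2\vartheta^3)\le(4h\vartheta^4)^{sh}.$$

By Markov's inequality, $\|K\|_F\le2n$ with probability at least $2/3$. A $\vartheta^3/(2n)$-net of the unit sphere has at most $(6n/\vartheta^3)^{sh}$ points, and $24nh\vartheta\le1/2$. So some draw has $\|K\|_F\le2n$ and $\|Y^\top Ka\|\ge\vartheta^3\|a\|$ for all $a$.

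Select these columns. By block back-substitution, a lower bound $\omega\le1$ on the least singular value of the selected columns becomes $\omega\vartheta^3/(2n+2)\ge\omega\vartheta^4$. The dimension $r$ falls by at least $r/32$. After at most $32\log d$ rounds we have $r<16h$, and we select the columns of $Y$. Let $U$ consist of these last columns and all the vectors $y_l$. ∎

*Proof of Theorem 2.* Set
$$h=\Big\lfloor\frac k{50\log d}\Big\rfloor,\qquad J=\big\lceil\sqrt{d/k}\,\log d\big\rceil,\qquad m=\Big\lceil\frac{2d}{Jh}\Big\rceil=O\big(\sqrt{d/k}\big).$$

**Choosing the permutation.** The rows and columns of any invertible $n\times n$ matrix $W$ can be permuted so that every leading principal submatrix has an inverse of norm at most $n^{4\lceil\log_2n\rceil}\|W^{-1}\|$.

We prove this by induction, using maximal volume (Goreinov and Tyrtyshnikov 2001). Move a submatrix of order $\lceil n/2\rceil$ with largest absolute determinant to the top left, and call it $W_{11}$. By Cramer's rule, the entries of $W_{21}W_{11}^{-1}$ and $W_{11}^{-1}W_{12}$ have modulus at most one. Hence
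$$W=W_L\operatorname{diag}(W_{11},S)\,W_R,$$
where the unit triangular factors $W_L,W_R$ and their inverses have norm at most $n$. Both $W_{11}^{-1}$ and $S^{-1}$ have norm at most $n^2\|W^{-1}\|$. Permute within these two blocks by induction. Each leading submatrix of $W$ is the product of the leading submatrices of the three factors, so each level of the recursion costs at most $n^4$.

Apply this to $A$, absorbing the column permutation by relabeling the features. We obtain $\Pi$ such that all leading principal submatrices of $\Pi A$ have inverses of norm at most $g$.

**Separating the spectrum.** Split the coordinates into $J$ consecutive nonempty groups of sizes $n_j\le2d/J$. For $i$ in group $j$, set $D_{ii}=\varepsilon^{4j}y_i$, with $y_i\in[1,2]$ to be chosen. Put $M=D\Pi A$ and $r_j=\varepsilon^{4j+2}$. Define the gaps, for $0\le j\le J$, and the bands, for $1\le j\le J$, by
$$G_j=\{\varepsilon r_j\le|z|\le r_j/\varepsilon\},\qquad\Omega_j=\{r_j/\varepsilon\le|z|\le\varepsilon r_{j-1}\}.$$
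Let $A_{[j]}$ and $D_{[j]}$ be the leading submatrices of $\Pi A$ and $D$ on the first $j$ groups. Put $a_j=|\det(D_{[j]}A_{[j]})|$, with $a_0=1$, and $d_j=\sum_{l>j}n_l$.

For $z\in G_j$, divide row $i$ of $zI-M$ by $-D_{ii}$ if it lies in the first $j$ groups, and by $z$ otherwise. The result is within $3\varepsilon$ of a block triangular matrix with diagonal blocks $A_{[j]}$ and $I$, whose inverse has norm at most $3g$. Thus
$$\|(zI-M)^{-1}\|\le\frac{6g}{|z|},\qquad\det(zI-M)=\pm a_jz^{d_j}(1+e(z)),\quad|e(z)|\le\tfrac12.\tag{10}$$

By Rouché's theorem, $\Omega_j$ contains exactly $n_j$ eigenvalues. Let $P_j$ be their spectral projector, which is real, and let $\mathcal V_j$ be its range. For $f$ analytic near $\Omega_j$, Cauchy's formula gives
$$\|f(M)P_j\|\le12g\max_{\Omega_j}|f|.\tag{11}$$
In particular, $N_j=r_{j-1}^{-1}M|_{\mathcal V_j}$ has norm at most $1/2$. Its eigenvalues have moduli in $[\varepsilon^3,\varepsilon]$.

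**Choosing the diagonal.** Draw the $y_i$ independently and uniformly. We claim that for every complex $\zeta$,
$$\mathbb E|\det(\zeta I-N_j)|^{-1/2}\le\varepsilon^{-2n_j}.\tag{12}$$
If $|\zeta|\le\varepsilon^4$ or $|\zeta|\ge1$, every eigenvalue is at distance at least $\varepsilon^4$, and (12) is immediate.

Otherwise put $z=r_{j-1}\zeta$, and condition on the $y_i$ outside group $j$. The determinant $\det(zI-M)$ is affine in each remaining $y_i$. The same row scaling shows that the coefficient of their product has modulus at least
$$\tfrac12a_{j-1}|z|^{d_j}(\varepsilon^{4j}/g)^{n_j}.$$
Here we used that $\det A_{[j-1]}/\det A_{[j]}$ is a minor of $A_{[j]}^{-1}$ of order $n_j$.

By (10) and Jensen's formula on the circle of radius $r_{j-1}$, the eigenvalues in earlier bands have a product of modulus at most $\frac32a_{j-1}$. So the eigenvalues outside $\Omega_j$ contribute at most $2a_{j-1}|z|^{d_j}$ to $|\det(zI-M)|$. It follows that $|\det(\zeta I-N_j)|$ is at least the modulus of a multi-affine polynomial whose top coefficient has modulus at least $\frac14(\varepsilon^2/g)^{n_j}$.

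For $y$ uniform on $[1,2]$ and complex $a\ne0$ and $a'$, we have $\mathbb E|ay+a'|^{-1/2}\le3|a|^{-1/2}$. Applying this once per variable proves (12).

Multiply (12) by $\varepsilon^{2n_j}$, integrate over $|\zeta|\le3$ and sum over $j$. Since $9\pi J\le1/\varepsilon$, some choice of $D$ satisfies (9) for every $N_j$. Fix this choice. Lemma 4 gives matrices $U_j$ with columns in $\mathcal V_j$. Pad each with zeros to $k$ columns, and set $U=\sum_jU_j$. Then $P_jU=U_j$ and $\|U\|\le d^3$.

**Sharing the inputs between bands.** Define the filter
$$\psi_j(z)=\frac z{z-r_j}\cdot\frac{r_{j-1}}{r_{j-1}-z}.$$
It satisfies $|1/\psi_j|\le2$ on $\Omega_j$, $|\psi_j|\le2\varepsilon$ on later bands, and $|\psi_j|\le2r_{j-1}/|z|\le2\varepsilon$ on earlier bands.

Let $v\in\mathcal V_j$ and let $\ell>m$ be an integer. By Lemma 4 and (11), there are vectors $q_i\in\mathbb R^k$, linear in $v$, with
$$\psi_j(M)^\ell\sum_{i<m}N_j^iU_jq_i=v,\qquad\sum_i\|q_i\|\le2^\ell\varepsilon^{-Cm\log d}\|v\|.$$
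Put $f(z)=\psi_j(z)^\ell\sum_{i<m}(z/r_{j-1})^iq_i$. On every other band, $\|f\|\le(4\varepsilon)^\ell\varepsilon^{-Cm\log d}\|v\|$. Choose $\ell=O(m\log d)$ so that this is at most $\varepsilon^3\|v\|$.

Integrating counterclockwise over the circles $|z-r|=r/2$, for $r\in\{r_j,r_{j-1}\}$, define
$$\mathsf x(\tau)=\frac1{2\pi i}\oint e^{-z\tau}(M-zI)^{-1}Uf(z)\,dz,\qquad\mathsf u(\tau)=\frac1{2\pi i}\oint e^{-z\tau}f(z)\,dz.$$
These functions are real and satisfy $\dot{\mathsf x}=-M\mathsf x+U\mathsf u$. The two discs lie in the gaps, and $|\psi_j|\le6$ on their boundaries. So for $\tau\ge0$,
$$\|\mathsf x(\tau)\|+\|\mathsf u(\tau)\|\le\varepsilon^{-Cm\log d}e^{-r_J\tau/2}\|v\|.$$

At $\tau=0$ the first integrand is $O(|z|^{-2})$ at infinity, so its residues sum to zero. Hence
$$\mathsf x(0)=\sum_l\frac1{2\pi i}\oint_{\partial\Omega_l}(zI-M)^{-1}Uf(z)\,dz.$$
The term $l=j$ equals $v$. The other terms have total norm at most $12gJd^3\varepsilon^3\|v\|\le\varepsilon\|v\|$.

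**Choosing the low-rank term.** Apply this construction to the columns of each $P_j$, and sum over $j$. We obtain matrix trajectories with $\dot Z=-MZ+UY$ and $\|Z(0)-I\|\le12gJ\varepsilon\le1/2$. Multiply both on the right by $Z(0)^{-1}$. Then $Z(0)=I$ and
$$\int_0^\infty\big(\|Z\|^2+\|\dot Z\|^2+\|Y\|^2\big)\,d\tau\le H_0,\qquad H_0=\varepsilon^{-C(m\log d+J)}.$$

Set $S=\int_0^\infty ZZ^\top d\tau$. For a unit vector $v$,
$$1=-2\int_0^\infty v^\top\dot ZZ^\top v\,d\tau\le2\sqrt{H_0\,v^\top Sv},$$
so $\|S^{-1}\|\le4H_0$. Define
$$B=D\Pi-U\Big(\int_0^\infty YZ^\top d\tau\Big)S^{-1}A^{-1},$$
which has the form (3). Integrating the derivative of $ZZ^\top$ gives
$$(BA)S+S(BA)^\top=I.\tag{13}$$
The quantities $d$, $\|B\|$, $\|S\|$ and $\|S^{-1}\|$ are all bounded by some $H$ with
$$\log H=O\big((m\log d+J)\log^2d\big)=O\big(\sqrt{d/k}\,\log^3d\big).$$

**Convergence rate.** Let $e_t=\mathbb E[(w_t-w^\star)^\top S^{-1}(w_t-w^\star)]$. By (13),
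$$S^{-1}BA+(BA)^\top S^{-1}=S^{-2}\succeq S^{-1}/H.$$
Assumptions 1 and 2 give $\|A_t\|+\|b_t\|\le Cd$. Expanding one step of (1) therefore yields
$$e_t\le(1-\alpha/H+C\alpha^2H^6)\,e_{t-1}+C\alpha^2H^5.$$
For $\alpha=cH^{-7}$ with $c$ small, it follows that
$$\mathbb E\|w_T-w^\star\|^2\le He_T\le H^2e^{-\alpha T/(2H)}+\tfrac18.$$
This is at most $1/4$ for some $T=O(H^9)$, completing the proof. ∎
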